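\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,float,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\dd}{\mathrm{d}}

\title{The cost of exactness in reversible jump Markov chain Monte Carlo for Gibbs random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Noisy reversible jump Markov chain Monte Carlo (RJMCMC) compares Gibbs random fields by estimating an intractable ratio of normalising constants at every jump. It gives up the correct invariant distribution in return for efficiency. This paper bounds that return, for samplers that use fresh perfect draws from the likelihood to accept or reject a given proposal. In every model, the number of draws per round trip between two states is governed by one explicit distance $\ell$. The optimum over exact rules lies between $\ell^2/2$ and $(\ell+2)^2$, and both bounds are sharp as $\ell\to\infty$. Almost the same lower bound holds for every noisy rule, biased or adaptive, that nearly satisfies detailed balance for the model and for its small perturbations. Noise therefore saves at most a factor $2+o(1)$ when the imbalance is small and the draws are many. The matching exact sampler is valid whether or not it is well tuned, but needs tuning to be efficient. Tuning-free exact samplers are given for two classes of competitors: estimators that simulate on the segment between the two parameters, and unbiased estimators with fixed simulation points.
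\end{abstract}

\section{Introduction}\label{sec:intro}

Deciding between competing dependence structures is a basic task in the analysis of lattice and network data. For a Gibbs random field (GRF), the likelihood
\[
f(y\mid\theta)=\exp\{\theta^\top s(y)\}/z(\theta)
\]
involves a sum $z(\theta)$ over all configurations. The acceptance probability of RJMCMC \citep{green} then contains a ratio of normalising constants that cannot be evaluated. Practical algorithms replace it with draws from the likelihood, which usually dominate the running time.

Exact algorithms use these draws in a way that leaves the posterior invariant \citep{moller,murray,caimo}. Noisy algorithms insert a Monte Carlo estimate of the ratio and tolerate the resulting bias \citep{alquier}. \citet{bouranis} carried the noisy approach over to model comparison. They introduced a sampler based on a telescopic product estimator (TPE), bounded its bias, and found that it can be much more efficient than the exact reversible jump exchange algorithm. This leaves open the question on which the case for noisy RJMCMC rests. Is the gain a reward for giving up exactness, or is there always an exact algorithm that does about as well? An answer needs a lower bound that covers all noisy algorithms, and an exact algorithm that meets it in every model.

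We provide both, for algorithms that use fresh perfect draws to decide on a given proposal. The cost of moving between two states is determined by a \emph{simulation distance} $\ell$, the largest difference between the expectations of a statistic whose variance is at most one wherever simulation is possible. A noisy rule with a small imbalance, for the model and its small perturbations, needs about $\ell^2/2$ draws per round trip or more. A tuned exact rule needs at most about $\ell^2$ (Theorem~\ref{thm:jump}). Our main result, Theorem~\ref{thm:chain}, extends this comparison to whole samplers, with arbitrary priors and proposals. It assumes neither uniform ergodicity nor a bounded parameter space, and it is unaffected by phase transitions.

The same construction gives an estimator of the ratio whose relative error has a known law. Substituting it for the TPE makes noisy RJMCMC exact. With tuning, and for $\ell\ge2$, its cost is optimal up to a universal constant among all estimators (Theorem~\ref{thm:est}). For estimators that simulate on the segment between the two parameters, as the TPE does, we remove the tuning at the price of a constant factor and an additive search cost (Theorem~\ref{thm:segment}). For unbiased estimators with fixed simulation points, we give an exact rule that needs no tuning and accepts at least as often as the noisy one (Theorem~\ref{thm:pool}).

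The closest earlier work is that of \citet{andrieu}, who showed how averages of exchange and annealing estimators can be used without bias; see also the linked estimators of \citet{neal}. Those constructions start from estimators with a particular symmetry and are not compared with a lower bound. \citet{wang} compares the exchange algorithm with the ideal chain. For the estimation problem alone, \citet{kong} give the asymptotic efficiency bound for fixed simulation points, and \citet{gelman} optimise over paths. \citet{svv}, \citet{kolmogorov} and \citet{harris} give worst-case bounds for one-parameter families. The bounds here are non-asymptotic, hold model by model, and cover adaptive simulation in any dimension.

The exact sampler combines three known devices: simulated tempering \citep{marinari,geyer}, acceptance by two coins of unknown bias \citep{goncalves}, and the gamma estimator of \citet{huber}. The choice of simulation points uses a duality from optimal design that goes back to \citet{elfving}. Information inequalities have been used before to bound the cost of Bernoulli factories \citep{mendo}. What is new is that tempering excursions provide the two coins, and that their optimal cost meets the information bound.

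The paper is organised as follows. Section~\ref{sec:prelim} defines the class of algorithms and the simulation distance. Section~\ref{sec:exact} constructs the exact samplers, and Section~\ref{sec:theory} compares them with noisy ones. Section~\ref{sec:tuning} deals with tuning, Section~\ref{sec:examples} gives examples, and Section~\ref{sec:disc} discusses the limits of the results. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Bayesian model comparison by simulation}

Collect the statistics of all competing models in one vector $s$, and pad each parameter with zeros, so that a state $x=(m,\theta)\in\X$ determines a point of $\R^d$. Let $\Y$ be the finite set of values of $s$, and let $\mu(y)>0$ be the number of configurations with value $y$. All the intractability lies in the density of states $\mu$.

Let $\Xi\supseteq\X$ be the set of points at which we may simulate. For $\eta\in\Xi$ write
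\[
z(\eta)=\sum_{y\in\Y}q_\eta(y)\mu(y),\qquad f_\eta(y)=\frac{q_\eta(y)\mu(y)}{z(\eta)},
\]
and let $\E_\eta$ and $\V_\eta$ denote expectation and variance under $f_\eta$. For a GRF, $q_\eta(y)=\exp\{\eta^\top y\}$. Unless stated otherwise, the $q_\eta$ may be any non-negative, non-zero functions, measurable in $\eta$, and $\mu$ ranges over all positive functions on $\Y$.

Let $\pi$ be the posterior on $\X$ and $\upsilon(x,\dd x')$ the proposal kernel. The ideal acceptance ratio is the density of $\pi(\dd x')\upsilon(x',\dd x)$ with respect to $\pi(\dd x)\upsilon(x,\dd x')$. It has the form
\[
\rho=c\,r,\qquad r=z(x)/z(x').
\]
The factor $c=c(x,x')\in(0,\infty)$ is known and satisfies $c(x',x)=1/c(x,x')$. The ideal sampler accepts with probability $\min\{1,\rho\}$.

\subsection{Exact and noisy jump rules}

We make two standing assumptions.
\begin{description}
\item[(A1)] An algorithm can evaluate the $q_\eta$ and can obtain an independent perfect draw from any $f_\eta$, $\eta\in\Xi$, at unit cost. It interacts with $\mu$ only through these draws, and other computation is not charged.
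\item[(A2)] The proposal $x'$ is generated first, and is then accepted or rejected using fresh draws.
\end{description}
A \emph{jump rule} for a pair $\{x,x'\}$ consists of two randomised procedures, one for each direction. Each chooses its simulation points sequentially, in the light of its earlier draws, and stops almost surely with a decision. Let $a$ and $a'$ be the probabilities of accepting $x\to x'$ and $x'\to x$, and let $b$ and $b'$ be the expected numbers of draws. When $a,a'>0$, the expected number of draws per \emph{round trip} is
\[
Q=\frac{b}{a}+\frac{b'}{a'}.
\]
All these quantities depend on $\mu$. The constants in a rule may be chosen with a particular $\mu$ in mind, and we then call the rule \emph{tuned}. Our lower bounds allow arbitrary tuning.

A rule is \emph{exact} if $a=\rho a'$ for every $\mu$. A sampler that uses exact rules is $\pi$-reversible. Of a noisy rule we ask much less. For $\gamma\in(0,1]$, let
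\[
\Nb_\gamma(\mu)=\{\tilde\mu:\ \mu\le\tilde\mu\le(1+\gamma)\mu\}.
\]
\begin{description}
\item[(H)] For every density of states in $\Nb_\gamma(\mu)$, it holds that $e^{-\varepsilon}\rho a'\le a\le e^{\varepsilon}\rho a'$.
\end{description}
For a sampler on two states, (H) says that the limiting log posterior odds are wrong by at most $\varepsilon$. Some neighbourhood is needed, since a rule that has to work for one $\mu$ only can have $r$ built in.

Condition (H) follows from the usual accuracy requirement of noisy MCMC. Suppose that $\rho$ is replaced by $\rho V$, where $V\ge0$ and $\E|V-1|\le\delta<1$ in both directions throughout $\Nb_\gamma(\mu)$. Since
\begin{equation}\label{eq:minmin}
\min\{1,\rho\}\min\{1,V\}\le\min\{1,\rho V\}\le\min\{1,\rho\}\max\{1,V\},
\end{equation}
(H) holds with $\varepsilon=\log\{(1+\delta)/(1-\delta)\}$. For the TPE it is enough to have a small variance at $\mu$ itself, because the relative variance of an importance weight grows by at most a factor $(1+\gamma)^3$ on $\Nb_\gamma(\mu)$.

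\subsection{The simulation distance}

Define
\begin{equation}\label{eq:ell}
\ell=\ell(x,x')=\sup\big\{\E_xh-\E_{x'}h:\ h:\Y\to\R,\ \ \V_\eta h\le1\text{ for all }\eta\in\Xi\big\}.
\end{equation}
This quantity is symmetric and satisfies the triangle inequality. It is finite for a GRF, where every $f_\eta$ has full support. Along a smooth path $\eta(t)$ in $\Xi$, the derivative of $\E_{\eta(t)}h$ is the covariance of $h$ with the score. By the Cauchy--Schwarz inequality, $\ell$ is at most the Fisher--Rao length of any such path from $x$ to $x'$, which is the quantity minimised by \citet{gelman}.

\section{Exact reversible jump MCMC from tempering excursions}\label{sec:exact}

\subsection{Two coins}

A \emph{design} is a finite list $\eta_0=x,\ \eta_1=x',\ \eta_2,\dots,\eta_n$ of points of $\Xi$, with repetitions allowed, together with weights $w_i>0$. It defines a simulated tempering walk on $\{0,\dots,n\}$. From $i$, draw $y\sim f_{\eta_i}$ and move to $j$ with probability proportional to $w_jq_{\eta_j}(y)$.

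An \emph{excursion} from $i\in\{0,1\}$ runs the walk until its next visit to $\{0,1\}$. It \emph{succeeds} if it ends at $1-i$. Let $p_i$ be its probability of success and $e_i$ its expected number of draws. We call $\nu_i=w_iz(\eta_i)$ the \emph{masses} of the design.

\begin{lemma}\label{lem:coins}
For every design and every $\mu$,
\begin{equation}\label{eq:cond}
\nu_0p_0=\nu_1p_1=\C(\nu):=\min_h\Big\{\nu_0\E_x(1-h)^2+\nu_1\E_{x'}h^2+\sum_{i\ge2}\nu_i\V_{\eta_i}h\Big\}.
\end{equation}
If $\C(\nu)>0$, then
\[
\frac{e_0}{p_0}+\frac{e_1}{p_1}\le\kappa(\nu):=\frac{\sum_i\nu_i}{\C(\nu)}.
\]
\end{lemma}

We only use designs with $\C(\nu)>0$. This condition does not depend on $\mu$, and it is automatic for a GRF. The lemma then gives
\begin{equation}\label{eq:ratio}
r=\frac{w_1p_1}{w_0p_0}.
\end{equation}
Whatever the design, the intractable ratio is a known multiple of the ratio of two probabilities that we can simulate. The design affects only the cost, and the best designs are controlled by the simulation distance.

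\begin{lemma}\label{lem:design}
If $\ell<\infty$, the infimum of $\kappa$ over all designs is at most $(\ell+2)^2$.
\end{lemma}

\subsection{Two samplers}

Algorithm~\ref{alg:switch} uses the coins to drive a two-state process in an artificial time. The design and the rates are the same for both directions of the jump. Excursions take no artificial time.

\begin{algorithm}[H]
\caption{Switching rule for the pair $\{x,x'\}$}\label{alg:switch}
\begin{enumerate}
\item Fix a design and $\alpha>0$, and put $\alpha'=\alpha w_0/(cw_1)$.
\item Place a marker at the current state and run the following for one unit of time.
\begin{itemize}
\item While the marker is at $x$, launch excursions from $1$ at Poisson rate $\alpha$.
\item While the marker is at $x'$, launch excursions from $0$ at Poisson rate $\alpha'$.
\item Whenever an excursion succeeds, move the marker to the other state.
\end{itemize}
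\item Accept if the marker ends at the proposed state.
\end{enumerate}
\end{algorithm}

The marker jumps at rates $A=\alpha p_1$ and $A'=\alpha'p_0$, and $A/A'=\rho$ by \eqref{eq:ratio}. Hence
\begin{equation}\label{eq:switch}
a=A\varphi,\qquad a'=A'\varphi,\qquad \varphi=\frac{1-e^{-(A+A')}}{A+A'},
\end{equation}
and the rule is exact.

Algorithm~\ref{alg:gamma} has the form of a noisy RJMCMC step, with a new estimator of $r$.

\begin{algorithm}[H]
\caption{Jump from $x$ to $x'$ with the excursion estimator of order $k\ge2$}\label{alg:gamma}
\begin{enumerate}
\item Fix a design. Run excursions from $0$ until $k$ have succeeded, and from $1$ until $k+1$ have succeeded. Let $N_0$ and $N_1$ be the numbers of excursions used.
\item Given these, draw independent $G_i\sim\mathrm{Gamma}(N_i,1)$ and put $\hat r=w_1G_0/(w_0G_1)$.
\item Accept with probability $\min\{1,c\hat r\}$.
\end{enumerate}
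\end{algorithm}

\section{Theoretical comparison of exact and noisy RJMCMC}\label{sec:theory}

Assumptions (A1) and (A2) are in force throughout. We begin with a single pair of states.

\begin{theorem}\label{thm:jump}
Fix $\mu$ and a pair $\{x,x'\}$.
\begin{enumerate}
\item[(i)] If $\ell<\infty$, the infimum of $Q$ at $\mu$ over all exact rules with $a>0$ satisfies
\[
\tfrac12\ell^2\le\inf Q\le(\ell+2)^2.
\]
\item[(ii)] Suppose that $\beta:=1-\gamma-\varepsilon/\gamma>0$. Every rule with $a>0$ that satisfies (H) has, at $\mu$,
\[
Q\ge\tfrac12(\beta\ell-1)_+^2.
\]
\end{enumerate}
\end{theorem}

The choice $\gamma=\sqrt\varepsilon$ gives $\beta=1-2\sqrt\varepsilon$. Section~\ref{sec:sharp} shows that neither leading constant in (i) can be improved.

Now consider a whole sampler, with measurable acceptance probabilities $a(x,x')$ and finite costs $b(x,x')$. Its mean cost per iteration under the posterior is
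\[
B=\int\pi(\dd x)\,\upsilon(x,\dd x')\,b(x,x').
\]

\begin{theorem}\label{thm:chain}
Fix $\mu$, a prior and a proposal. Consider any noisy sampler with $B<\infty$ whose jump rules satisfy (H) with $\beta=1-\gamma-\varepsilon/\gamma>0$. For every $\lambda\in(0,1)$ there is a sampler with the same proposal, tuned to $\mu$ and exact for every density of states, whose acceptance probabilities and mean cost at $\mu$ satisfy
\[
a^*(x,x')\ge\lambda(1-\lambda)e^{-\varepsilon}\,a(x,x')\quad\text{for all }x,x',
\qquad
B^*\le\frac{2\lambda}{\beta^2}\big(\sqrt B+2\big)^2.
\]
\end{theorem}

With $\lambda=1/2$, the exact sampler accepts every jump at least $e^{-\varepsilon}/4$ times as often as the noisy one, and its cost is at most $(\sqrt B+2)^2/\beta^2$. A smaller $\lambda$ spreads the draws over more iterations. Per likelihood draw, the exact sampler accepts every jump at least
\[
\frac{(1-\lambda)e^{-\varepsilon}\beta^2}{2}\cdot\frac{B}{(\sqrt B+2)^2}
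\]
times as often. With $\gamma=\sqrt\varepsilon$, this factor tends to $1/2$ as $\lambda,\varepsilon\to0$ and $B\to\infty$. It does not involve the size of the field, the number of models or their dimensions.

A user may prefer acceptance probabilities close to the ideal ones, which a noisy sampler obtains from a precise estimate of $r$. Exactness costs only a constant factor in this regime too.

\begin{theorem}\label{thm:est}
\begin{enumerate}
\item[(i)] For every design and every $\mu$, the estimator in Algorithm~\ref{alg:gamma} equals $rV$, where $V$ has density proportional to $v^{k-1}(1+v)^{-2k-1}$. It is unbiased, has relative variance $2/(k-1)$, and uses at most $(k+1)\kappa$ draws on average. The resulting rule is exact, with
\[
a\ge\big(1-(2k-2)^{-1/2}\big)\min\{1,\rho\}.
\]
\item[(ii)] Let $\ell\ge2$ and $0<\varepsilon\le1/8$. Suppose that an estimator $\hat r$, possibly biased and adaptive, satisfies $\Prob(|\log(\hat r/r)|\le\varepsilon)\ge3/4$ throughout $\Nb_{8\varepsilon}(\mu)$. Then at $\mu$ it uses at least $\ell^2/(64\varepsilon^2)$ draws on average.
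\end{enumerate}
\end{theorem}

By Lemma~\ref{lem:design} and Chebyshev's inequality, a tuned excursion estimator with $k$ of order $\varepsilon^{-2}$ meets the bound in (ii) up to a universal constant. The bound on $a$ shows that the Dirichlet form of the sampler, and so its right spectral gap, is at least $1-(2k-2)^{-1/2}$ times that of ideal RJMCMC.

\section{Choice of simulation points and weights}\label{sec:tuning}

\subsection{Tuning from a pilot run}

The law of $V$ in Theorem~\ref{thm:est} does not depend on the design. In Algorithm~\ref{alg:gamma} the design may therefore be chosen afresh at every iteration, from the whole history of the run, and the states still form the same reversible Markov chain. The next result shows that approximate knowledge of the model is enough to choose it well.

\begin{proposition}\label{prop:pilot}
Suppose that, for all $\eta\in\Xi$, the distribution $\hat f_\eta$ is within $\delta$ of $f_\eta$ in total variation, and that $\hat z(\eta)\le z(\eta)\le K\hat z(\eta)$ up to a common constant. Let $\hat\kappa$ be $\kappa$ computed from the $\hat f_\eta$. Choose points and masses $\nu$ with $1/\hat\kappa(\nu)$ within $\delta$ of its supremum, and put $w_i=\nu_i/\hat z(\eta_i)$. If $3\delta<(\ell+2)^{-2}$, this design has
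\[
\kappa\le\frac{K}{(\ell+2)^{-2}-3\delta}.
\]
For a GRF with $s\in\{0,\dots,\Delta\}^d$, where $d$ is fixed and $\Xi$ is a fixed box, we have $\ell=O(\Delta)$. Such estimates, with $K=1+\delta$, can then be obtained with probability at least $1-\delta$ from one pilot run whose size is polynomial in $\Delta$ and $1/\delta$.
\end{proposition}

\subsection{Simulation on a segment}

The TPE of \citet{bouranis} simulates on the segment between the padded parameters $\theta$ and $\theta'$. Here a good design can be found during the jump itself.

Orient the segment by a fixed convention, the same for both directions of the jump, and index it by $t\in[0,1]$. Then $q_t=q_0e^{tH}$, where $H(y)=(\theta'-\theta)^\top y$. Let $\Delta\ge2$ be a known integer with $\max H-\min H\le\Delta$, and consider the grid $\{0,1/\Delta,\dots,1\}$.

Put $j=\lceil180\log\Delta\rceil$. The first time a grid point $t$ is inspected, take $4j$ draws from $f_t$, and record the $j$th smallest and $j$th largest values of $H$ as $\lo(t)$ and $\hi(t)$. Say that $t'\ge t$ is \emph{linked} to $t$ if $\lo(t')\le\hi(t)$. Every point is linked to itself. Searching for overlapping distributions by bisection is familiar from \citet{svv} and \citet{harris}.

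\begin{algorithm}[H]
\caption{Tuning-free jump on a segment, with tolerance $\delta$}\label{alg:segment}
\begin{enumerate}
\item Start from $t_0=0$. While $1$ is not linked to $t_i$, use bisection to find a grid point $u\ge t_i$ that is linked to $t_i$ while $u+1/\Delta$ is not. Record the steps $(t_i,u)$ and $(u,u+1/\Delta)$, both with threshold $\hi(t_i)$, and put $t_{i+1}=u+1/\Delta$.
\item Once $1$ is linked to $t_i$, record the step $(t_i,1)$ with threshold $\hi(t_i)$. Discard steps of length zero, and let $L$ be the number that remain.
\item For a step $(t,t')$ with threshold $\tau$, use the two-point design with weights $e^{-t\tau}$ and $e^{-t'\tau}$. Estimate its ratio, in the direction of the jump, by the excursion estimator of order $k=1+\lceil L/\delta^2\rceil$.
\item Let $\hat r$ be the product of the $L$ estimates, and accept with probability $\min\{1,c\hat r\}$.
\end{enumerate}
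\end{algorithm}

\begin{theorem}\label{thm:segment}
Consider a GRF, let $\ell$ be defined with $\Xi$ equal to the segment, and let $0<\delta\le1/2$. For every $\mu$, Algorithm~\ref{alg:segment} is exact, $\hat r$ is unbiased with relative variance at most $4\delta^2$, and $a\ge(1-\delta)\min\{1,\rho\}$. The expected number of draws is
\[
O\big((\ell+1)^2/\delta^2+(\ell+1)\log^2\Delta\big),
\]
with a universal constant.
\end{theorem}

For $\ell\ge2$ and small $\delta$, Theorem~\ref{thm:est}(ii) shows that the first term is unavoidable for any estimator of this accuracy that simulates on the segment. This includes the TPE with the best possible path points and sample sizes.

\subsection{Unbiased estimators with fixed simulation points}

Suppose that a noisy rule uses non-negative estimators $T$ of $r$ and $T'$ of $1/r$, unbiased for every $\mu$ and based on draws at fixed points. Let $\xi_1,\dots,\xi_n$ be a list that contains the points of $T$ and those of $T'$, with multiplicity. For a multiset $M$ of $n+1$ elements of $\Y$, let $\Pi_x(M)$ be the coefficient of $\mu^M=\prod_{y\in M}\mu(y)$ in the polynomial $z(x)\prod_iz(\xi_i)$. This coefficient is known.

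To decide on $x\to x'$, the \emph{pooled rule} draws once at $x'$ and once at each $\xi_i$, and keeps only the multiset $M$ of the values drawn. It accepts with probability $\min\{1,c\,\Pi_x(M)/\Pi_{x'}(M)\}$. The reverse move uses the same list, with $x$ and $x'$ exchanged. Discarding the labels of the draws is also the basis of the estimators in \citet{kong}.

\begin{theorem}\label{thm:pool}
For a GRF, the pooled rule is exact. For every $\mu$, and in both directions, it accepts at least as often as the noisy rule.
\end{theorem}

A TPE with $L$ path points and $S$ draws per step uses $(L-1)S$ draws, and the corresponding pooled rule uses $LS+1$. The coefficient $\Pi_x(M)$ is a multiple of a permanent, so this comparison concerns draws and not arithmetic.

\section{Examples}\label{sec:examples}

\subsection{Regular lattice models}

Consider a GRF on $N$ sites with $\Xi$ convex. Suppose that all eigenvalues of the covariance matrix of $s$ lie in $[c_1N,c_2N]$ throughout $\Xi$. Taking $h$ proportional to $(\theta-\theta')^\top s$ in \eqref{eq:ell} gives a lower bound on $\ell$, and the straight path gives an upper bound:
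\[
c_1\sqrt{N/c_2}\,\|\theta-\theta'\|_2\le\ell\le\sqrt{c_2N}\,\|\theta-\theta'\|_2.
\]
A long jump therefore has optimal round-trip cost of order $N\|\theta-\theta'\|_2^2$, both for exact rules and for the noisy rules of Theorem~\ref{thm:jump}(ii).

\subsection{Sharpness of the constants}\label{sec:sharp}

Let $\Y=\{0,\dots,L\}$ and $\Xi=\{\xi_0,\dots,\xi_{L+1}\}$, where $q_{\xi_i}$ is the indicator of $\{i-1,i\}\cap\Y$. Put $x=\xi_0$ and $x'=\xi_{L+1}$.

For constant $\mu$ we have $\ell=2L$. Consider the walk that draws $y\sim f_{\xi_i}$ and moves to $i+1$ if $y=i$ and to $i-1$ otherwise. It needs no draw at the two ends. For every $\mu$ it is reversible with respect to $z(\xi_i)$, so its excursions between the ends satisfy \eqref{eq:ratio} with $w_0=w_1$ and can be used in Algorithm~\ref{alg:switch}. For constant $\mu$ an excursion succeeds with probability $1/(L+1)$ and uses $L$ draws on average. By \eqref{eq:cost} below, $\inf Q\le2L(L+1)=\ell^2/2+\ell$. The lower bound in Theorem~\ref{thm:jump}(i) is therefore sharp as $\ell\to\infty$.

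Next take $L=1$ and $\mu=(1-\omega,\omega)$, so that $\ell^{-2}=\omega(1-\omega)$. For an exact rule, $a'\le1/\rho\to0$ as $\omega\to0$. The probability of accepting $x'\to x$ after exactly $n$ draws at $\xi_1$, all equal to $0$, is a constant multiple of $(1-\omega)^n$, so it must vanish. Acceptance thus requires a draw equal to $1$ at $\xi_1$, and $a'\le\omega b'$. Hence $Q\ge1/\omega=(1-\omega)\ell^2$, and the upper bound is sharp as well.

\subsection{Fixed paths are not enough}

Let $\Y=\{0,1\}\times\{1,\dots,K\}$ with constant $\mu$. Let $q_x$ and $q_{x'}$ be the indicators of the two rows, and let the other points of $\Xi$ correspond to the indicators of the $K$ columns. Then $\ell=2$, so $\inf Q\le16$.

A rule based on a fixed path draws from each of some fixed set of $n$ columns. Let $h$ be the indicator of the union of these columns with the row of $x$. This shows that $\ell^2\ge K/n-1$ when $\Xi$ is reduced to the points of the path. An exact rule of this kind therefore has $Q\ge\max\{n,(K/n-1)/2\}$, which is at least of order $\sqrt K$. Exact versions of annealing or of the TPE would not suffice for Theorem~\ref{thm:jump}.

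\section{Discussion}\label{sec:disc}

Under (A1), (A2) and (H), the cost of a jump is set by the simulation distance, and giving up exactness changes it by at most a constant factor. Large gains over the exchange algorithm are available to exact samplers as well. We do not know whether noise can realise the full factor of two that Theorem~\ref{thm:chain} allows.

The results have limits. The general comparison uses tuning, and the pilot run of Proposition~\ref{prop:pilot} is polynomial only in fixed dimension. Assumption (A2) excludes proposals built from simulated gradients, and schemes that reuse pre-computed draws \citep{boland}, although Theorem~\ref{thm:est}(ii) does bound the size of such a pre-computation. Condition (H) concerns individual jumps, so it excludes chains in which large imbalances cancel. Finally, perfect sampling is often unavailable for exponential random graph models. The error from replacing it with a finite auxiliary chain is a separate one, which affects the samplers given here as it does the exchange algorithm.

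\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:coins}]
Put $m(y)=\sum_i\nu_if_{\eta_i}(y)$. The transition matrix $P$ of the walk satisfies
\[
\nu_iP(i,j)=\sum_{y:\,m(y)>0}\frac{\nu_if_{\eta_i}(y)\,\nu_jf_{\eta_j}(y)}{m(y)},
\]
so it is reversible with respect to $\nu$. We use two standard facts about finite reversible chains \citep[Chapters 2 and 3]{aldous}. The Dirichlet principle states that $\nu_0p_0$ and $\nu_1p_1$ both equal the minimum of
\[
\mathcal E(g)=\tfrac12\sum_{i,j}\nu_iP(i,j)(g_i-g_j)^2
\]
over $g$ with $g_0=1$ and $g_1=0$. Kac's formula states that $\nu_0e_0+\nu_1e_1$ is the total mass of the states that communicate with $\{0,1\}$.

Half the mean squared difference of two independent copies of a variable is its variance. Applying this for each $y$ to the law $\nu_if_{\eta_i}(y)/m(y)$ of the index gives
\begin{equation}\label{eq:energy}
\mathcal E(g)=\min_h\sum_i\nu_i\E_{\eta_i}(g_i-h)^2.
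\end{equation}
Minimising over $g_2,\dots,g_n$ gives \eqref{eq:cond}. Finally, $e_0/p_0+e_1/p_1=(\nu_0e_0+\nu_1e_1)/\C(\nu)\le\kappa(\nu)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
Fix $\ell_+>\ell$. We first find a finitely supported probability $\sigma$ on $\Xi$ such that
\begin{equation}\label{eq:sigma}
\sum_\eta\sigma_\eta\V_\eta h\ge(\E_xh-\E_{x'}h)^2/\ell_+^2\qquad\text{for all }h.
\end{equation}
If $\ell=0$, then $f_x=f_{x'}$ and any $\sigma$ will do. Otherwise let $\mathcal H=\{h:\E_xh-\E_{x'}h=1\}$, and let $\mathcal K$ be the closed convex hull of the quadratic forms $h\mapsto\V_\eta h$, $\eta\in\Xi$. The set $\mathcal K$ is compact and finite-dimensional. The map $(\Sigma,h)\mapsto\Sigma(h)$ is continuous, linear in $\Sigma$ and convex in $h$. By the minimax theorem, which needs only one of the two convex sets to be compact \citep{sion},
\[
\max_{\Sigma\in\mathcal K}\inf_{h\in\mathcal H}\Sigma(h)=\inf_{h\in\mathcal H}\sup_{\eta\in\Xi}\V_\eta h=\ell^{-2}.
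\]
Let $\Sigma^*$ be a maximiser and let $\Sigma^\circ$ lie in the relative interior of $\mathcal K$. For $0<t<1$, the form $(1-t)\Sigma^*+t\Sigma^\circ$ also lies in the relative interior, so it is a finite convex combination of the forms $\V_\eta$. It is at least $(1-t)\ell^{-2}$ on $\mathcal H$. A small $t$ gives \eqref{eq:sigma} by homogeneity.

Let $\eta_2,\dots,\eta_n$ be the support of $\sigma$, and choose the weights so that $\nu_0=\nu_1=1$ and $\nu_i=\ell_+\sigma_{\eta_i}$ for $i\ge2$. Writing $u=\E_xh$ and $u'=\E_{x'}h$, the expression minimised in \eqref{eq:cond} is at least
\[
(1-u)^2+\frac{(u-u')^2}{\ell_+}+u'^2\ge\frac{1}{\ell_++2},
\]
by the Cauchy--Schwarz inequality. The total mass is $\ell_++2$, so $\kappa\le(\ell_++2)^2$.
\end{proof}

The lower bounds rest on two further lemmas. The first is the usual change of measure inequality for sequential experiments. We write $\kl$ for the Kullback--Leibler divergence between Bernoulli laws.

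\begin{lemma}\label{lem:info}
Let $u\ge0$, $\gamma>0$ and $\tilde\mu=(1+\gamma u)\mu$. Suppose that a procedure uses $b$ draws on average under $\mu$. For any event $F$ determined by its run,
\[
\kl\big(\Prob_\mu(F),\Prob_{\tilde\mu}(F)\big)\le\tfrac12b\gamma^2\sup_\eta\V_\eta u,
\]
where the variances are computed under $\mu$. If a jump rule has $a,a'>0$ and $Q<\infty$ under $\mu$, and $\log(a/a')$ changes by $\zeta$ when $\mu$ is replaced by $\tilde\mu$, then
\begin{equation}\label{eq:cosh}
Q\,\gamma^2\sup_\eta\V_\eta u\ge4\log\cosh(\zeta/2).
\end{equation}
\end{lemma}

\begin{proof}
The divergence from $\mu$ to $\tilde\mu$ for one draw at $\eta$ is
\[
\log(1+\gamma\E_\eta u)-\E_\eta\log(1+\gamma u)\le\tfrac12\gamma^2\V_\eta u,
\]
because $t\mapsto\log(1+\gamma t)+\gamma^2t^2/2$ is convex on $[0,\infty)$. The log-likelihood ratio of the run has bounded increments. For $b<\infty$, optional stopping shows that its mean is at most $\frac12b\gamma^2\sup_\eta\V_\eta u$. The data processing inequality gives the first claim.

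The laws of the run under $\mu$ and $\tilde\mu$ are equivalent, so the new acceptance probabilities can be written as $ae^{t}$ and $a'e^{t'}$, with $t-t'=\zeta$. From $\log v\ge1-1/v$ we get $\kl(a,ae^t)\ge a(e^t-1-t)$. Apply the first claim in both directions, divide by $a$ and $a'$, and add. With $\bar t=(t+t')/2$, this gives
\[
\tfrac12Q\gamma^2\sup_\eta\V_\eta u\ge2\big\{e^{\bar t}\cosh(\zeta/2)-1-\bar t\big\}\ge2\log\cosh(\zeta/2),
\]
where the last step uses $v-1\ge\log v$.
\end{proof}

\begin{lemma}\label{lem:pert}
Let $1<l<\ell$ and $\gamma\in(0,1]$. There is $u:\Y\to[0,1]$ with $\sup_\eta\V_\eta u\le l^{-2}$ such that replacing $\mu$ by $(1+\gamma u)\mu$ increases $\log r$ by at least
\[
D=\frac{\gamma(1-1/l)}{1+\gamma/2}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ell}, after shifting and scaling, there is $h$ with $\E_xh=l$, $\E_{x'}h=0$ and $\V_\eta h\le1$ for all $\eta$. Put $u=\min\{l,\max\{0,h\}\}/l$. Truncation does not increase a variance. A centred variable of variance at most one has positive and negative parts of mean at most $1/2$, so $\E_xu\ge1-1/(2l)$ and $\E_{x'}u\le1/(2l)$. The increase in $\log r$ is
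\[
\log\frac{1+\gamma\E_xu}{1+\gamma\E_{x'}u}\ge\log\frac{1+\gamma-\gamma/(2l)}{1+\gamma/(2l)}\ge D,
\]
since $\log(v/v')\ge2(v-v')/(v+v')$ for $v\ge v'>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:jump}]
\emph{Upper bound in (i).} In Algorithm~\ref{alg:switch}, draws accumulate at mean rate $\alpha e_1$ while the marker is at $x$, and at mean rate $\alpha'e_0$ while it is at $x'$. The stationary law of the marker is proportional to $(A',A)$. Starting from this law gives $A'b+Ab'=A'\alpha e_1+A\alpha'e_0$. Dividing by $AA'$ and using Lemma~\ref{lem:coins},
\begin{equation}\label{eq:cost}
\frac{b}{A}+\frac{b'}{A'}=\frac{e_0}{p_0}+\frac{e_1}{p_1}\le\kappa.
\end{equation}
By \eqref{eq:switch}, $Q\le\kappa/\varphi$, and $\varphi\to1$ as $\alpha\to0$. Lemma~\ref{lem:design} completes the bound.

\emph{Lower bound in (i).} We may assume $Q<\infty$. Take $h$ as in \eqref{eq:ell}, shifted to be non-negative, and apply \eqref{eq:cosh} with $u=h$. Exactness gives
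\[
\zeta=\log\frac{1+\gamma\E_xh}{1+\gamma\E_{x'}h}.
\]
Letting $\gamma\to0$ yields $Q\ge(\E_xh-\E_{x'}h)^2/2$. Now take the supremum over $h$.

\emph{Part (ii).} We may assume $Q<\infty$ and $\ell>1$. Exchanging $x$ and $x'$ if necessary, we may also assume $a\le\rho a'$ at $\mu$. Take $1<l<\ell$ and $u$ from Lemma~\ref{lem:pert}. The perturbed density of states lies in $\Nb_\gamma(\mu)$, so (H) gives $\zeta\ge\zeta_0:=D-\varepsilon$. Note that $\zeta_0\le\gamma\le1$. If $\zeta_0>0$, the inequality $\log\cosh t\ge t^2/2-t^4/12$ gives
\[
4\log\cosh(\zeta/2)\ge\tfrac12\zeta_0^2(1-\gamma^2/24)\ge\tfrac12\zeta_0^2(1-\gamma/2)^2.
\]
By \eqref{eq:cosh},
\[
\sqrt{2Q}\ge\frac{l}{\gamma}\,\zeta_0\,(1-\gamma/2)\ge(1-\gamma)(l-1)-\frac{\varepsilon l}{\gamma}\ge\beta l-1.
\]
The first of these inequalities is trivial if $\zeta_0\le0$, and the other two still hold. Let $l\uparrow\ell$.
\end{proof}

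\begin{proof}[Proof of Theorem~\ref{thm:chain}]
All quantities are evaluated at $\mu$. Put
\[
\bar a(x,x')=\min\{a(x,x'),\,\rho(x,x')a(x',x)\},\qquad
\Gamma(\dd x,\dd x')=\tfrac12\pi(\dd x)\upsilon(x,\dd x')\bar a(x,x').
\]
Then $e^{-\varepsilon}a\le\bar a\le a$ by (H), and $\bar a(x,x')=\rho(x,x')\bar a(x',x)$. So $\Gamma$ is symmetric, and its mass is at most $1/2$. By symmetry,
\begin{equation}\label{eq:Blow}
B\ge2\int\frac ba\,\dd\Gamma=\int Q\,\dd\Gamma.
\end{equation}

For pairs with $\bar a=0$, the exact sampler rejects without drawing. For the other pairs $Q<\infty$, and Theorem~\ref{thm:jump}(ii) gives
\begin{equation}\label{eq:ellQ}
\ell+3\le(\sqrt{2Q}+4)/\beta.
\end{equation}
For these pairs use Algorithm~\ref{alg:switch} with a design such that $\kappa\le(\ell+3)^2$. Choose $\alpha$ so that $A=\lambda\bar a(x,x')$, and hence $A'=\lambda\bar a(x',x)$.

The design can be chosen measurably and symmetrically in $(x,x')$. Indeed, the proof of Lemma~\ref{lem:design} is unchanged if the points $\eta_i$, $i\ge2$, are restricted to a countable set whose laws are dense in $\{f_\eta:\eta\in\Xi\}$. Their masses can be taken rational, since $\C$ is non-decreasing in each mass. Enumerate these choices, with $\nu_0=\nu_1=1$, and take the first one for which $\kappa\le(\ell+3)^2$. Both sides of this inequality are measurable and symmetric in $(x,x')$.

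The sampler is exact by \eqref{eq:switch}. Since $\varphi\ge1-(A+A')/2\ge1-\lambda$, it has $a^*\ge\lambda(1-\lambda)e^{-\varepsilon}a$. By \eqref{eq:cost} and the symmetry of $\Gamma$,
\[
B^*=2\lambda\int\frac{b^*}{A}\,\dd\Gamma\le\lambda\int(\ell+3)^2\,\dd\Gamma.
\]
Minkowski's inequality, \eqref{eq:Blow} and \eqref{eq:ellQ} give
\[
\sqrt{B^*/\lambda}\le\beta^{-1}\big(\sqrt{2B}+4/\sqrt2\big)=\sqrt2\,\beta^{-1}\big(\sqrt B+2\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:est}]
(i) We may generate $G_i$ by attaching an independent standard exponential variable to each excursion from $i$. The successes then form a Poisson process of rate $p_i$, as in \citet{huber}. So $p_0G_0$ and $p_1G_1$ are independent standard gamma variables with shapes $k$ and $k+1$. By \eqref{eq:ratio}, $V=\hat r/r$ is their quotient. This gives the stated density, $\E V=1$ and $\E V^2=(k+1)/(k-1)$. By Wald's identity, the expected number of draws is $ke_0/p_0+(k+1)e_1/p_1\le(k+1)\kappa$.

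A change of variables shows that the density of $1/V$ is $v$ times the density of $V$. Hence, for every $\psi\ge0$,
\begin{equation}\label{eq:sym}
\E[V\psi(V)]=\E\psi(1/V).
\end{equation}
The relative error has the same law in both directions, so
\[
\rho a'=\E\min\{\rho,V\}=\E[V\min\{\rho/V,1\}]=\E\min\{\rho V,1\}=a.
\]
Finally, \eqref{eq:minmin} and $\E V=1$ give
\begin{equation}\label{eq:acc}
a\ge\big(1-\tfrac12\E|V-1|\big)\min\{1,\rho\}\ge\big(1-\tfrac12\sqrt{\V V}\big)\min\{1,\rho\}.
\end{equation}

(ii) Apply Lemma~\ref{lem:pert} with $\gamma=8\varepsilon$ and $8/5<l<\ell$, so that $D>2\varepsilon$. The event that $\log\hat r$ is within $\varepsilon$ of the value of $\log r$ at $\mu$ has probability at least $3/4$ under $\mu$, and at most $1/4$ after the perturbation. Lemma~\ref{lem:info} gives
\[
\tfrac12\log3=\kl(\tfrac34,\tfrac14)\le\frac{b\gamma^2}{2l^2}.
\]
Thus $b\ge l^2/(64\varepsilon^2)$, and we let $l\uparrow\ell$.
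\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pilot}]
By \eqref{eq:energy}, $\C(\nu)$ is the minimum of $\sum_i\nu_i\E_{\eta_i}(g_i-h)^2$ subject to $g_0=1$ and $g_1=0$. By truncation, $g$ and $h$ can be taken with values in $[0,1]$. Hence $|1/\kappa(\nu)-1/\hat\kappa(\nu)|\le\delta$ for every choice of points and masses. By Lemma~\ref{lem:design}, the chosen $\nu$ has $1/\kappa(\nu)\ge(\ell+2)^{-2}-3\delta$. Up to a common constant, which does not affect $\kappa$, the actual masses lie between $\nu_i$ and $K\nu_i$. As $\C$ is non-decreasing, this multiplies $\kappa$ by at most $K$.

For the second part, the straight path gives $\ell=O(\Delta)$. Cover the box by a grid with $O(\Delta^d)$ points and mesh at most $1/(d\Delta)$. If $\eta$ is within one mesh of a grid point $\xi$ in the supremum norm, the function $g=q_\eta/q_\xi$ satisfies $\max g\le e\min g$. Suppose that the empirical law of the pilot draws at each grid point is within $\delta'$ of the truth in total variation. Reweighting by $g$ then estimates $f_\eta$ to within $O(\delta')$, and estimates $z(\eta)/z(\xi)=\E_\xi g$ to within a factor $1+O(\delta')$. Any two grid points are joined by $O(\Delta)$ neighbouring ones, so $z$ is estimated, up to a common constant, to within a factor $1+O(\Delta\delta')$. Take $\delta'$ to be a small multiple of $\delta/\Delta$. Since $|\Y|\le(\Delta+1)^d$, Hoeffding's inequality and a union bound over grid points and values show that polynomially many draws suffice.
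\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:segment}]
\emph{Exactness.} Steps 1 and 2 have the same law in both directions. Given their outcome, $V=\hat r/r$ is a product of $L$ independent copies of the variable in Theorem~\ref{thm:est}(i). Property \eqref{eq:sym} is preserved by independent products, so $\E V=1$ and the rule is exact. Also
\[
\V V=\Big(1+\frac{2}{k-1}\Big)^L-1\le e^{2\delta^2}-1\le4\delta^2,
\]
and \eqref{eq:acc} gives the bound on $a$.

\emph{A good event.} We may suppose that the $4j$ draws are generated in advance at all grid points, and paid for only when inspected. By the quantile transform, there are $\mathrm{Beta}(j,3j+1)$ variables $U_t$ and $U'_t$ with
\[
f_t(H<\lo(t))\le U_t\le f_t(H\le\lo(t)),\qquad
f_t(H>\hi(t))\le U'_t\le f_t(H\ge\hi(t)).
\]
Let $F$ be the event that all $2(\Delta+1)$ of these variables lie in $[1/8,1/3]$. Hoeffding's inequality gives
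\[
\Prob(F^c)\le4(\Delta+1)e^{-j/18}\le6\Delta^{-9}.
\]
Let $Z\ge1$ be the largest of their reciprocals. Then $Z\le8$ on $F$. Moreover $\E Z^2=O(\Delta)$, because $\E U_t^{-2}=4j(4j-1)/\{(j-1)(j-2)\}$ is bounded.

\emph{The number of steps.} Let $J$ be the number of bisections, which produce $0=t_0<\dots<t_J\le1$. Then $L\le2J+1$ and $J,L\le\Delta$. We claim that $J\le3\ell+2$ on $F$.

By construction $\hi(t_i)<\lo(t_{i+1})\le\hi(t_{i+1})$ for $i<J$. Define
\[
h(y)=\#\{0\le i<J:\ H(y)>\hi(t_i)\},
\]
a non-decreasing function of $H$. On $F$ we have $f_{t_i}(h>i)\le1/3$ and $f_{t_i}(h<i)\le1/3$ for $0\le i\le J$. Hence $f_{t_i}(h=i)\ge1/3$, and
\[
f_{t_i}(h>i\mid h\ge i)\le\tfrac12,\qquad f_{t_i}(h<i\mid h\le i)\le\tfrac12.
\]
The conditional laws are again exponential tilts by $H$. So the first probability is non-decreasing in $t$ and the second is non-increasing. The first bound therefore holds for all $t\le t_i$, and the second for all $t\ge t_i$.

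Given $t\in[0,1]$, let $i$ be the largest index with $t_i\le t$. Multiplying the conditional probabilities gives $f_t(h\ge i+n)\le2^{1-n}$ and $f_t(h\le i-n)\le2^{-n}$ for $n\ge1$. Therefore
\[
\V_th\le\E_t(h-i)^2\le3\sum_{n\ge1}(2n-1)2^{-n}=9.
\]
In the same way $f_0(h\ge n)\le2^{-n}$ and $f_1(h\le J-n)\le2^{-n}$, so $\E_0h\le1$ and $\E_1h\ge J-1$. Using $\pm h/3$ in \eqref{eq:ell} gives $\ell\ge(J-2)/3$, as claimed.

\emph{The cost.} It follows that $\E J=O(\ell+1)$. Steps 1 and 2 inspect $O(1+J\log\Delta)$ points, so they use $O((\ell+1)\log^2\Delta)$ draws on average.

In a two-point design an excursion is a single draw. For a step $(t,t')$ with threshold $\tau$, the walk moves to $t'$ with probability $1/(1+e^{-(t'-t)(H-\tau)})$, and to $t$ otherwise. If $t'-t=1/\Delta$, both success probabilities are at least $1/(1+e)$, since $\tau$ is a value of $H$. In every other step, $\tau=\hi(t)\ge\lo(t')$. The two success probabilities are then at least $f_t(H\ge\tau)/2$ and $f_{t'}(H\le\tau)/2$, and each of these is at least $1/(2Z)$.

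Given the steps, the expected cost of Step 3 is therefore $O(LkZ)=O(L^2Z/\delta^2)$. On $F$ this is $O((\ell+1)^2/\delta^2)$. By the Cauchy--Schwarz inequality, the contribution of $F^c$ is
\[
O\big(\Delta^2\delta^{-2}\{\E Z^2\,\Prob(F^c)\}^{1/2}\big)=O(\delta^{-2}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pool}]
Put $Z=\prod_iz(\xi_i)$. In the move $x\to x'$, the multiset $M$ has probability $\Pi_{x'}(M)\mu^M/\{z(x')Z\}$, which is positive. Hence
\[
a=\frac{\sum_M\mu^M\min\{\Pi_{x'}(M),c\,\Pi_x(M)\}}{z(x')Z},\qquad
a'=\frac{\sum_M\mu^M\min\{\Pi_x(M),\Pi_{x'}(M)/c\}}{z(x)Z},
\]
so $a=cr\,a'$ and the rule is exact.

The estimator $T$ can be computed from the labelled draws and independent randomness. Given $M$, the law of the labelled draws does not depend on $\mu$, so neither does $t(M)=\E[T\mid M]$. Unbiasedness reads
\[
\sum_Mt(M)\Pi_{x'}(M)\mu^M=z(x)Z=\sum_M\Pi_x(M)\mu^M\qquad\text{for all }\mu>0.
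\]
Comparing coefficients gives $t(M)=\Pi_x(M)/\Pi_{x'}(M)$. By Jensen's inequality,
\[
a=\E\min\{1,c\,t(M)\}\ge\E\min\{1,cT\}.
\]
The same argument applies to $T'$ in the reverse direction.
\end{proof}

\end{document}
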